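\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\DROU}{\textsc{drou}}
\newcommand{\ADE}{\textsc{ade}}
\newcommand{\DD}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\fsl}{\mathfrak{sl}_2}

\begin{document}
\title{Transcendence theorems for the loss process\\ of doubly reflected diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
This paper concerns diffusions with drift $b(\cdot)$ and constant variance $\sigma^2$, reflected at $0$ and $d$. We ask when the large-deviations rate function of the loss process has a closed form, in the broad sense that it satisfies an algebraic differential equation. For a piecewise polynomial drift and any fixed $d$, this happens if and only if the drift is piecewise constant. In particular it never happens for the doubly reflected Ornstein-Uhlenbeck process. The proof extends H\"older's theorem on the Gamma function to the Weyl functions of all real confining polynomial potentials. For an arbitrary smooth drift on $[0,\bar d]$, we prove that there is a closed form for every $d\leqslant\bar d$ if and only if $b^2/\sigma^4+b'/\sigma^2$ solves a string equation of Korteweg-de Vries type. The drifts that pass this test are analytic, and include the second Painlev\'e transcendents. For any other analytic drift, at most countably many $d$ admit a closed form.
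\end{abstract}

\section{Introduction}
Reflected diffusions are the standard approximations of heavily loaded queues with a finite buffer. Their drift often depends on the state; customer impatience, for instance, produces a linear restoring force \cite{WG}. A central performance measure is the amount of work lost at the upper boundary. Its mean rate and its asymptotic variance can be computed by quadratures. Its large deviations have proved much less tractable.

The model is given by
\[
\DD Z_t=b(Z_t)\,\DD t+\sigma\,\DD B_t+\DD L_t-\DD U_t,\qquad Z_t\in[0,d],
\]
with $\sigma>0$ and $B$ a standard Brownian motion. The idleness process $L$ and the loss process $U$ are continuous and nondecreasing, start at zero, and grow only when $Z_t=0$ and $Z_t=d$, respectively. The choice $b(x)=\alpha-\gamma x$ with $\gamma>0$ gives the doubly reflected Ornstein-Uhlenbeck process (\DROU). The large deviations of $U_t/t$ are described by the limiting cumulant function and the rate function,
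\[
\psi(\theta):=\lim_{t\to\infty}\frac1t\log\mathbb E\,e^{\theta U_t},\qquad I(c):=\sup_{\theta\in\R}\,(\theta c-\psi(\theta)).
\]
For constant drift the inverse of $\psi$ is an elementary function; see Zhang and Glynn \cite{ZG}, and also \cite{FKZ}. Huang, Mandjes and Spreij \cite[Section 6]{HMS} tried the same computation for \DROU, were stopped by an equation in Kummer series, and attributed the difficulty to the state dependence of the drift. Glynn and Wang \cite{GW} then characterized $\psi$ through an eigenvalue problem. This leaves the question whether \DROU\ is really less solvable than Brownian motion, and, more generally, which drifts lead to a closed form.

To make the question precise, call an analytic function $u$ \emph{differentially algebraic} if, on some open set, it satisfies an algebraic differential equation (\ADE)
\[
P[u]:=P\big(z,u(z),\partial_zu(z),\ldots,\partial_z^Nu(z)\big)=0,
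\]
where $P$ is a nonzero complex polynomial. Equivalently, $u$ and its derivatives generate a field of finite transcendence degree. This class contains the elementary, elliptic and Painlev\'e functions, and the Bessel and hypergeometric functions with fixed parameters. It is closed under arithmetic operations, differentiation, integration, composition and inversion \cite{Ost,Rub}. By H\"older's theorem \cite{Hol} it does not contain the Gamma function. The same notion has been used to classify the stationary Laplace transforms of reflected Brownian motion in a wedge \cite{BM,Fra}.

\medskip

Our first aim is to settle the question for \DROU. Section \ref{S2} recalls that $\psi$ is essentially the inverse of a Weyl function. Section \ref{S3} proves that the Weyl function of a real polynomial potential, of even degree at least two and with positive leading coefficient, satisfies no \ADE\ in the spectral parameter. For the potential $x^2$ this statement already implies H\"older's theorem. The idea is that an \ADE\ would be inherited by a one-parameter family of functions. The tangent to this family would solve a linear equation that is regular near the large eigenvalues, whereas it has a pole at each of them. Rescaling an exponentially small term to obtain such a family is an idea familiar from Ramis's exponential torus (see \cite{vdPS}), and the asymptotic input is due to Sibuya \cite{Sib}. In Section \ref{S4} we conclude that, for a piecewise polynomial drift and any $d>0$, the functions $\psi$ and $I$ are differentially algebraic exactly when the drift is piecewise constant (Theorem \ref{T:poly}).

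\medskip

Our second aim is to find all smooth drifts on an interval $[0,\bar d]$ that have a closed form for every buffer size $d\leqslant\bar d$. No relation is assumed between the \ADE s for different $d$, and no bound on their orders. In Section \ref{S5} we show that these are exactly the drifts for which $b^2/\sigma^4+b'/\sigma^2$ solves a string equation (Theorem \ref{T:class}). The drift is then analytic, and an \ADE\ of order at most three suffices for $\psi$.

String equations come from the theory of isomonodromic deformations \cite{FN,Moo}, where it is well understood that they produce differential equations in the spectral parameter. Our contribution is the converse. Its algebraic step adapts the alternative between isomonodromy and differential transcendence due to Cassidy \cite{Cas} and Cassidy and Singer \cite{CS}. That theory treats the space variable as an indeterminate, and so gives no information about a prescribed $d$; this is why Section \ref{S3} needs a different method. A related classification is the bispectral theorem of Duistermaat and Gr\"unbaum \cite{DG}, in which the equation in the spectral parameter is a linear eigenvalue equation. Section \ref{S6} discusses examples and the scope of the results.

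\section{Large deviations of loss process}\label{S2}
In this section we express $\psi$ through a Riccati equation. The material is essentially known \cite{GW}; we include the proof because we need some of its estimates. The drift is bounded and measurable, so that $Z$ is well defined in law by Girsanov's theorem.

Put $\beta:=b/\sigma^2$ and $W(x):=\exp(2\int_0^x\beta)$. For functions of $(x,z)$, a prime denotes $\partial_x$ and a dot denotes $\partial_z$. Let $f(x,z)$ solve
\[
f''+2\beta f'=zf,\qquad f(0,z)=1,\quad f'(0,z)=0.
\]
It is entire in $z$, and $M:=f'/f$ satisfies
\[
M'=z-2\beta M-M^2,\qquad M(0,z)=0.
\]
For $z\geqslant0$ we have $f\geqslant1$ and $M\geqslant0$. Comparison with the constant coefficients $\pm\|\beta\|_\infty$ gives, for each $c\in(0,d]$,
\begin{equation}\label{Mlarge}
M(x,\kappa^2)=\kappa+O(1)\quad\text{as }\kappa\to+\infty,\text{ uniformly in }x\in[c,d].
\end{equation}
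Since $(Wf')'=zWf$,
\[
W(d)f'(d,z)\overline{f(d,z)}=z\int_0^dW|f|^2+\int_0^dW|f'|^2.
\]
Thus $M(d,\cdot)$ has only negative poles and preserves the upper half-plane. By the Herglotz representation it is $O(|z|)$ on $\mathrm{Re}\,z\geqslant1$. In particular, all its derivatives are polynomially bounded as $z\to+\infty$.

\begin{proposition}\label{P:ldp}
There is $z_d<0$ such that $M(d,\cdot)$ is an analytic diffeomorphism of $(z_d,\infty)$ onto $\R$, and
\[
\psi(M(d,z))=\sigma^2z/2,\qquad z>z_d.
\]
Moreover, $U_t/t$ satisfies the large deviations principle with rate function $I$. If one of the functions $\psi$, $I|_{(0,\infty)}$ and $M(d,\cdot)$ is differentially algebraic, then all three are.
\end{proposition}
\begin{proof}
Let $(z_d,\infty)$ be the largest half-line of $z$ for which $f(\cdot,z)>0$ on $[0,d]$. Then $z_d<0$, and $z_d$ is finite by Sturm's comparison theorem. The function $f(\cdot,z_d)$ is nonnegative and has a zero. Zeros being simple, this zero is $d$, and $f'(d,z_d)<0$. So $M(d,z)\to-\infty$ as $z\downarrow z_d$. The first claim now follows from \eqref{Mlarge} and
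\[
\dot M(d,z)=\frac{\int_0^dWf^2}{W(d)f(d,z)^2}>0.
\]
For $\theta=M(d,z)$, It\^o's formula shows that
\[
\frac{f(Z_t,z)}{f(Z_0,z)}\exp\big(\theta U_t-\sigma^2zt/2\big)
\]
is the stochastic exponential of $\sigma\int_0^tM(Z_s,z)\,\DD B_s$. The integrand is bounded, so the expectation is one. As $f(\cdot,z)$ is bounded away from $0$ and $\infty$, we get $\psi(\theta)=\sigma^2z/2$. The G\"artner-Ellis theorem gives the large deviations principle.

The function $\psi$ is convex, analytic, bounded below, and asymptotic to $\sigma^2\theta^2/2$ at $+\infty$. Hence $\psi'$ is an increasing bijection of $\R$ onto $(0,\infty)$, with isolated critical points and with inverse $I'$. The last claim follows from the closure properties of differentially algebraic functions.
\end{proof}

We call the buffer size $d$ \emph{solvable} for $b$ if these three functions are differentially algebraic. An \ADE\ for $M(d,\cdot)$ then holds on all of $\C$, by analytic continuation. Wherever $b$ is smooth, $y:=W^{1/2}f$ satisfies
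\begin{equation}\label{schr}
y''=(V+z)y,\qquad V:=\beta^2+\beta',
\end{equation}
and $y'/y=M+\beta$.

\section{Transcendence for polynomial potentials}\label{S3}
This section extends H\"older's theorem. We consider $y''=(V+z)y$, where $V$ is any real polynomial of even degree $n\geqslant2$ with positive leading coefficient. We study logarithmic derivatives of solutions at a real base point. After affine changes of $x$ and $z$ we may take the base point to be $0$ and $V$ to be monic, with $V(0)=0$ if $n\geqslant4$ and $V(x)=(x+s_0)^2$ if $n=2$. Set
\[
k:=\frac{n+2}2,\qquad\delta:=\frac\pi k,\qquad\omega:=e^{i\delta},\qquad\rho:=1+\frac2n,
\]
and note that $\pi/\rho=\pi-\delta$. We write $z=\kappa^2$ and introduce the half-planes
\[
H_j:=\{\kappa:\mathrm{Re}(\omega^j\kappa)>0\},\qquad j\in\mathbb Z/2k\mathbb Z.
\]
An asymptotic statement \emph{in} an open sector is meant for $|\kappa|\to\infty$, uniformly on each closed subsector. \emph{Exponentially small} means $O(\exp(-c|\kappa|^\rho))$ for some $c>0$, which may depend on the subsector. We rely on two classical results.

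\begin{theorem}[Sibuya \cite{Sib}; see {\cite[Thm.\ 2.2, Cor.\ 2.4, Lemma 2.6]{Shin}}]\label{T:sib}
Let $n\geqslant4$. For each $j$ there is a solution $y_j(x,z)$, entire in $(x,z)$, that decays along the ray $\arg x=j\delta$. The Wronskian of $y_j$ and $y_{j+1}$ is a nonzero constant independent of $z$. There is $K_n>0$ such that, in $H_j$,
\[
y_j(0,\kappa^2)=\exp\big(K_n(\omega^j\kappa)^\rho(1+o(1))\big),\qquad
\frac{y_j'(0,\kappa^2)}{y_j(0,\kappa^2)}=-\kappa\,(1+o(1)).
\]
\end{theorem}

\begin{theorem}[Ramis and Sibuya; see {\cite[Ch.\ XI]{HS}}]\label{T:rs}
Let finitely many open sectors cover a punctured neighborhood of $\infty$. Let $g_j$ be holomorphic and bounded in the $j$-th sector, and suppose that the differences are exponentially small in the overlaps. Then the $g_j$ have a common expansion of Gevrey order $1/\rho$. That is, there are $c_0,c_1,\ldots$ such that on each closed subsector, for some $C$ and all $r$,
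\[
\Big|g_j(\kappa)-\sum_{l<r}c_l\kappa^{-l}\Big|\leqslant C^{r+1}\,\Gamma(1+r/\rho)\,|\kappa|^{-r}.
\]
\end{theorem}

Gevrey expansions can be added, multiplied and differentiated. A function whose Gevrey expansion vanishes is exponentially small, as one sees by optimizing over $r$. We also use Watson's uniqueness principle:
\begin{itemize}
\item[(W)] A function that is holomorphic and polynomially bounded in a sector of opening larger than $\pi/\rho$, and exponentially small on one interior ray, is identically zero.
\end{itemize}
Indeed, a power map reduces (W) to the Phragm\'en-Lindel\"of fact that a nonzero bounded holomorphic function on a half-plane cannot decay faster than every exponential on an interior ray.

For $n=2$ we define the $y_j$ through parabolic cylinder functions:
\[
y_j(x,z):=Y\big(i^{-j}(x+s_0),(-1)^jz\big),\qquad Y(s,z):=D_{-(z+1)/2}(\sqrt2\,s).
\]
Here too $y_j$ decays along $\arg x=j\delta$, and $y_j,y_{j+1}$ are linearly independent for every $z$. For all $n$, put
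\[
\Delta_{jl}:=y_jy_l'-y_j'y_l,\qquad \eta_j(z):=y_j(0,z),\qquad m_j(z):=\frac{y_j'(0,z)}{y_j(0,z)}.
\]
These functions are meromorphic on $\C$, the $\Delta_{j,j+1}$ have no zeros, and
\begin{equation}\label{diff}
m_l-m_j=\frac{\Delta_{jl}}{\eta_j\eta_l}.
\end{equation}
The Weyl functions of the two real half-lines are $m_0$ and $m_k$. We define a meromorphic function $E$ by
\begin{equation}\label{defE}
E:=\frac{m_1-m_0}{m_k-m_1},\qquad\text{so that}\qquad m_1=\frac{m_0+Em_k}{1+E}.
\end{equation}
The sector $H_0\cap H_1$ has opening exactly $\pi/\rho$, which is just too small for (W). The purpose of part (iii) below is to get beyond it.

\begin{lemma}\label{L:sect}
As functions of $\kappa$, the $m_j$ and $E$ have the following properties.
\begin{itemize}
\item[(i)] $m_j=-\kappa(1+o(1))$ in $H_j$, and $m_j=\kappa(1+o(1))$ in $-H_j$.
\item[(ii)] $m_{j+1}-m_j$ is exponentially small in $H_j\cap H_{j+1}$. So is $E$ in $H_0\cap H_1$.
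\item[(iii)] For some $\epsilon\in(0,\delta)$, the function $\dot E/E$ is holomorphic and polynomially bounded in
$\Sigma:=\{-\pi/2<\arg\kappa<\pi/2-\delta+\epsilon\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The second half of (i) follows from the first by $\kappa\mapsto-\kappa$. The second half of (ii) follows from the first and (i), because $H_k=-H_0$. For (iii) it suffices to show that $E$ is holomorphic and zero-free in $\Sigma$ with $\log|E|=O(|\kappa|^\rho)$; the gradient estimate for harmonic functions then applies.

\emph{Case 1: $n\geqslant4$.} Part (i) is contained in Theorem \ref{T:sib}. In $H_j\cap H_{j+1}$, the angle $\phi:=\arg(\omega^j\kappa)+\delta/2$ satisfies $|\rho\phi|<\pi/2$, and
\[
\log|\eta_j\eta_{j+1}|=\big(2K_n\cos(\pi/n)\cos(\rho\phi)+o(1)\big)|\kappa|^\rho.
\]
With \eqref{diff} this gives (ii). In $H_0\cap H_1$ we have $E=(1+o(1))\Delta_{01}/(2\kappa\eta_0\eta_1)$, which has the properties required for (iii).

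It remains to treat a small sector around the ray $\arg\kappa=\pi/2-\delta$. Telescoping the differences of $1/(m_j-m_0)$ gives
\[
\frac1E=(m_k-m_0)\sum_{j=1}^{k-1}\tau_j,\qquad\tau_j:=\frac{m_{j+1}-m_j}{(m_j-m_0)(m_{j+1}-m_0)}.
\]
Near the ray we have $\kappa\in H_0$ and $-\kappa\in H_j$ for $2\leqslant j\leqslant k$. Hence $m_j-m_0=2\kappa(1+o(1))$ for these $j$. By (ii) there is $c>0$ such that $\tau_2,\ldots,\tau_{k-1}$ are $O(\exp(-c|\kappa|^\rho))$ on a fixed sector around the ray. In $\tau_1$ the factor $\eta_1$ cancels:
\[
\tau_1=\frac{\Delta_{12}}{\Delta_{01}}\,\frac{\eta_0}{\eta_2}\,\frac1{m_2-m_0}.
\]
On the ray, $\arg(-\omega^2\kappa)=-\arg\kappa$. Theorem \ref{T:sib} therefore gives $\big|\log|\eta_0/\eta_2|\big|\leqslant c|\kappa|^\rho/2$ for large $\kappa$ in a sufficiently narrow sector around it. There $\tau_1$ dominates the sum, and
\[
\frac1E=\frac{\Delta_{12}}{\Delta_{01}}\,\frac{\eta_0}{\eta_2}\,(1+o(1)).
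\]
This proves (iii).

\emph{Case 2: $n=2$.} We allow complex $s_0$, so that by rotation it suffices to take $j=0$. Let $\chi(s,z):=Y(s,z)/Y(0,z)$. By \cite[Sections 8.2 and 8.4]{Erd},
\begin{equation}\label{gamma}
\partial_s\chi(0,z)=-2\,\frac{\Gamma((z+3)/4)}{\Gamma((z+1)/4)},
\end{equation}
and, as $z\to\infty$ with $\mathrm{Re}\,z\geqslant0$, uniformly for bounded complex $s$,
\begin{equation}\label{pcf}
\chi(s,z)=e^{-s\sqrt z}\,(1+o(1)).
\end{equation}
By the reflection formula for $\Gamma$, the ratio of the values of \eqref{gamma} at $z$ and $-z$ is $\tan(\pi(1+z)/4)$. Comparing initial data at $s=0$, we obtain
\begin{equation}\label{conn}
(1+ie^{i\pi z/2})\,\chi(s,z)=\chi(is,-z)+ie^{i\pi z/2}\chi(-is,-z).
\end{equation}
For $\pi/2\leqslant|\arg z|\leqslant\pi-\epsilon'$, with $\epsilon'>0$ fixed, one term on the right dominates the other. It follows that \eqref{pcf} holds in $|\arg z|<\pi$, that is, in $H_0$. Its error term is holomorphic in $s$ and can be differentiated, which gives (i).

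Replacing $(s,z)$ by $(-is,-z)$ in \eqref{conn} expresses $y_1$ through $y_0$ and $y_2$. We find that, in $H_0$,
\[
E=ie^{-i\pi z/2}\,\frac{\chi(-s_0,z)}{\chi(s_0,z)}=i\exp\big(-i\pi\kappa^2/2+2s_0\kappa\big)(1+o(1)).
\]
This gives (iii). Since $\mathrm{Im}\,\kappa^2<0$ in $H_0\cap H_1$ and $m_1-m_0=E(m_2-m_0)/(1+E)$, it also gives (ii).
\end{proof}

\begin{lemma}\label{L:formal}
There is a formal series $\hat m(\kappa)=-\kappa+\sum_{l\geqslant0}c_l\kappa^{-l}$ that is the asymptotic expansion of $m_j$ in $H_j$, for every $j$. If $P[\hat m]=0$, where $\partial_z=(2\kappa)^{-1}\partial_\kappa$, then $P[m_j]=0$ for every $j$.
\end{lemma}
\begin{proof}
A nonempty overlap $H_j\cap H_l$ is contained in the half-planes with intermediate indices. By Lemma \ref{L:sect}(i) and (ii), Theorem \ref{T:rs} thus applies to the functions $m_j/\kappa$. If $P[\hat m]=0$, then $P[m_j]$, divided by a suitable power of $\kappa$, has Gevrey expansion zero. So it is exponentially small in $H_j$. Since $\pi>\pi/\rho$, it vanishes by (W).
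\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{T:holder}
Let $V$ be a real polynomial of even degree at least two with positive leading coefficient. Let $m(z)$ be the logarithmic derivative, at a fixed real point, of the solution of $y''=(V+z)y$ that decays at $-\infty$. Then $m$ is not differentially algebraic. The same holds for any function $w$, analytic on a half-line, such that $w-m$ and all its derivatives decay faster than every power of $z$ as $z\to+\infty$.
\end{theorem}
\begin{proof}
The statement is invariant under our normalizations, after which $m=m_k$. An \ADE\ for $w$ is satisfied by its asymptotic series $\hat m(-\kappa)$, and hence by $\hat m(\kappa)$. Among the nonzero polynomials $P(z,u_0,\ldots,u_N)$ with $P[\hat m]=0$, choose one of minimal order $N$, and then of minimal degree in $u_N$. With $P_l:=\partial P/\partial u_l$, we have $P_N[\hat m]\neq0$. By Lemma \ref{L:formal}, $P[m_1]=0$.

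\emph{Step 1: a family of solutions.} For $\xi\in\C$ near $1$, let
\[
m^\xi:=\frac{m_0+\xi Em_k}{1+\xi E}.
\]
Since $\partial_z(\xi E)=(\dot E/E)\,\xi E$, there is an integer $q$ for which
\[
(1+\xi E)^q\,P[m^\xi]=\sum_rG_r\,(\xi E)^r.
\]
The sum is finite, and each $G_r$ is a polynomial in $z$ and in $m_0$, $m_k$, $\dot E/E$ and their derivatives, not depending on $\xi$. By Lemma \ref{L:sect} and Cauchy's estimates, the $G_r$ are holomorphic and polynomially bounded in $\Sigma$, a sector of opening larger than $\pi/\rho$.

By \eqref{defE} the sum vanishes for $\xi=1$. Suppose that some $G_r$ is not identically zero, and take the smallest such $r$. Then $G_r=-E(G_{r+1}+G_{r+2}E+\cdots)$ is exponentially small in $H_0\cap H_1$, contradicting (W). So all $G_r$ vanish, and $P[m^\xi]=0$ as an identity between meromorphic functions of $z$.

\emph{Step 2: linearization.} Differentiating at $\xi=1$ gives
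\begin{equation}\label{lin}
\sum_{l=0}^NP_l[m_1]\,\partial_z^lv=0,
\end{equation}
where, by \eqref{defE} and \eqref{diff},
\[
v=\frac{E(m_k-m_0)}{(1+E)^2}=\frac{(m_1-m_0)(m_k-m_1)}{m_k-m_0}=\frac{\Delta_{01}\Delta_{1k}}{\eta_1^2\,\Delta_{0k}}.
\]
The negative $z$-axis is the image of the ray $\arg\kappa=-\pi/2$, which lies inside $H_1$. Hence the coefficients of \eqref{lin} are holomorphic at all sufficiently negative $z$. The leading one is nonzero there, since its expansion $P_N[\hat m]$ is nonzero. So $v$ has no pole at such $z$: the highest-order pole in \eqref{lin} could not cancel.

\emph{Step 3: the poles.} The operator $-\partial_x^2+V$ on $L^2(\R)$ has eigenvalues $\lambda$ tending to $+\infty$. At $z=-\lambda$, the solution $y_k$ is a nonzero multiple of $y_0$. Thus $\Delta_{0k}=0$, while $\Delta_{1k}$ is a nonzero multiple of $\Delta_{01}\neq0$. So $v$ has a pole at every $-\lambda$, contradicting Step 2.
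\end{proof}

For $V(x)=x^2$ and base point $0$, the function $-m$ is the quotient \eqref{gamma}. Theorem \ref{T:holder} therefore implies that $\Gamma$ is not differentially algebraic.

\section{Transcendence for doubly reflected Ornstein-Uhlenbeck}\label{S4}
We now return to the loss process, with $d$ fixed. For large $\theta$ only the drift near the upper boundary matters, and this allows us to apply Theorem \ref{T:holder}.

\begin{proposition}\label{P:local}
Let $b$ be bounded and measurable on $[0,d]$, and equal to a nonconstant polynomial on $[c,d]$ for some $c\in(0,d)$. Then $d$ is not solvable.
\end{proposition}
\begin{proof}
On $[c,d]$ the potential $V=\beta^2+\beta'$ is a polynomial of the type considered in Section \ref{S3}. Extend it to $\R$, and let $m(x,z)$ be the logarithmic derivative of the solution that decays at $-\infty$. For large $z=\kappa^2$ we have $V+z>0$ on $\R$, so that $m\geqslant0$ by convexity. Also $m(c,\kappa^2)=O(\kappa)$, by Lemma \ref{L:sect}(i) with base point $c$.

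Both $m$ and $w:=M+\beta$ solve $u'=V+z-u^2$ on $[c,d]$. Hence $(w-m)'=-(w+m)(w-m)$, and \eqref{Mlarge} yields
\[
w(d,\kappa^2)-m(d,\kappa^2)=O\big(\kappa\,e^{-(d-c)\kappa}\big).
\]
All $z$-derivatives of this difference are polynomially bounded, by Section \ref{S2} and Lemma \ref{L:sect}(i). By Landau's interpolation inequality on unit intervals, they all decay faster than every power of $z$. Theorem \ref{T:holder} shows that $w(d,\cdot)$, and hence $M(d,\cdot)$, is not differentially algebraic.
\end{proof}

\begin{theorem}\label{T:poly}
Let $d,\sigma>0$, and let $b$ be piecewise polynomial on $[0,d]$, with finitely many pieces. Then $\psi$ and $I|_{(0,\infty)}$ are differentially algebraic if and only if $b$ is piecewise constant. In particular, for $b(x)=\alpha-\gamma x$ with any $\alpha\in\R$ and $\gamma\neq0$, neither function satisfies an algebraic differential equation on any interval.
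\end{theorem}
\begin{proof}
Across a piece of length $l$ on which $\beta$ is constant, the vector $(f,f')$ is multiplied by
\[
\exp\left(l\begin{pmatrix}0&1\\z&-2\beta\end{pmatrix}\right).
\]
This matrix is invertible, and its entries are elementary functions of $z$. So $M$ is differentially algebraic at one end of the piece if and only if it is at the other end. If all pieces are constant, we start from $M(0,\cdot)=0$ and find that $d$ is solvable. Otherwise we apply Proposition \ref{P:local} at the right end of the last nonconstant piece.
\end{proof}

By the reflection $x\mapsto d-x$, the same theorem holds for the idleness process $L$.

\section{Classification of smooth drifts}\label{S5}
In this section we determine the drifts for which every buffer size is solvable. We fix $\bar d>0$ and $b\in C^\infty[0,\bar d]$, take $V$ as in \eqref{schr}, and define
\[
\cD a:=a'''-4(V+z)a'-2V'a.
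\]
We say that $V$ satisfies a \emph{string equation} on an interval if
\begin{equation}\label{string}
\cD a=p(z)
\end{equation}
holds there for some nonzero $a=\sum_{j=0}^ga_j(x)z^j$ with smooth complex coefficients and some $p=\sum_jp_jz^j\in\C[z]$. With $a_{-1}=a_{g+1}=0$, this reads
\begin{equation}\label{lenard}
a_j'''-4Va_j'-2V'a_j-4a_{j-1}'=p_j,\qquad0\leqslant j\leqslant g+1.
\end{equation}
The equations with $j\geqslant1$ form the inhomogeneous Lenard recursion of the Korteweg-de Vries hierarchy. They determine $a_g,\ldots,a_0$ by successive integrations. The equation with $j=0$ is then a condition on $V$.

\begin{lemma}\label{L:analytic}
If $V$ satisfies a string equation on a compact interval $J$, then $V|_J$ is real-analytic, including at the endpoints.
\end{lemma}
\begin{proof}
We may assume that $\ell:=a_g$ is not identically zero. It is affine, by \eqref{lenard} with $j=g+1$. For $1\leqslant j\leqslant g$, put $R_j:=a_j''-2Va_j-4a_{j-1}$, so that $R_j'=2Va_j'+p_j$. By induction on $r=1,\ldots,g$,
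\[
a_{g-r}=-2\cdot4^{-r}\,\ell\,V^{(2r-2)}+\cdots,
\]
where the dots are a polynomial in $x$, the lower derivatives of $V$, and $R_{g-r+1},\ldots,R_g$. The equation with $j=0$ therefore expresses $\ell V^{(2g+1)}$ as a polynomial in $x$ and the components of
\[
X:=(V,\ldots,V^{(2g)},R_1,\ldots,R_g).
\]
Altogether $\ell X'=\Lambda(x,X)$ for a polynomial map $\Lambda$. This proves analyticity where $\ell\neq0$.

At a zero $x_0$ of $\ell$ the system is of Briot-Bouquet type, so its formal power series solutions converge \cite[Ch.\ V]{HS}. Let $\tilde X$ be the difference between $X$ and the sum of its Taylor series. It vanishes to infinite order at $x_0$ and satisfies $|x-x_0|\,|\tilde X'|\leqslant C|\tilde X|$. By Gronwall's inequality it vanishes near $x_0$.
\end{proof}

\begin{proposition}\label{P:suff}
If $V$ satisfies a string equation on $[0,\bar d]$, then for every $d\in(0,\bar d]$ the function $\psi$ satisfies an algebraic differential equation of order at most three.
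\end{proposition}
\begin{proof}
We first reduce to $p\neq0$. Suppose that $\cD a=0$. Then
\[
Q:=(V+z)a^2+\tfrac14a'^2-\tfrac12aa''
\]
satisfies $Q'=-\frac12a\,\cD a=0$. So $Q\in\C[z]$, and $Q\neq0$ by inspection of the highest power of $z$. We have $\cD\dot a=4a'$. The general identity
\[
\cD(uv'-u'v)=u(\cD v)'+2u'\cD v-v(\cD u)'-2v'\cD u
\]
then gives $\cD(a\dot a'-a'\dot a)=4aa''+8a'^2$. Also $\cD(a\int_0^xa)=4aa''+3a'^2-4(V+z)a^2$. Therefore
\[
\cD\Big(a'\dot a-a\dot a'+2a\int_0^xa\Big)=-8Q,
\]
which is a string equation with nonzero right-hand side.

Now let $p\neq0$, and let $y$ be a solution of \eqref{schr} that is holomorphic in $z$. The operator $\partial_x^2-V-z$ maps $\dot y$ to $y$, and maps $2ay'-a'y$ to $-(\cD a)y$. So $p\dot y+2ay'-a'y$ is again a solution. For the fundamental matrix $T(x,z)$ of \eqref{schr}, normalized at $x=0$, this says that
\[
p(z)\dot T(x,z)+A(x,z)T(x,z)=T(x,z)A(0,z),
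\]
with a matrix $A$ that is polynomial in $z$. Hence $z$ and the entries of $T(d,z)$ generate a field that is closed under $\partial_z$. As $\det T=1$, its transcendence degree over $\C$ is at most four. It contains $\theta=M(d,z)$, and by the chain rule it contains $\psi(\theta),\ldots,\psi'''(\theta)$. These five elements are algebraically dependent.
\end{proof}

We turn to the converse. Let $w:=M+\beta$. For $N\geqslant1$, let $S_N$ be the set of $x\in[0,\bar d]$ for which $w(x,\cdot)$ satisfies an \ADE\ of order and total degree at most $N$. Fix a disc $\mathbb D$ around $z=1$ on which $f(x,z)\neq0$ for all $x$. Let $\Psi_N(x,z)$ be the Wronskian, with respect to $z$, of all monomials of degree at most $N$ in $z,w,\ldots,\partial_z^Nw$. Then $x\in S_N$ if and only if $\Psi_N(x,\cdot)=0$ on $\mathbb D$. In particular $S_N$ is closed.

\begin{proposition}\label{P:nec}
If $x_0$ is an accumulation point of $S_N$, then the Taylor series of $V$ at $x_0$ satisfies \eqref{string} for some $p\in\C[z]$ and some nonzero $a\in\C[[x-x_0]][z]$.
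\end{proposition}
\begin{proof}
Throughout, functions of $x$ are replaced by their Taylor series at $x_0$. We use standard Picard-Vessiot theory \cite[Ch.\ 1]{vdPS}: the Galois correspondence, and the equality of the dimension of the Galois group with the transcendence degree of the extension.

\emph{Step 1: a single equation.} The function $\Psi_N$ vanishes to infinite order at $x_0$. Apply the Wronskian criterion in the field of Laurent series in $x-x_0$ with coefficients meromorphic on $\mathbb D$. Its $\partial_z$-constants are $\C((x-x_0))$. After clearing denominators, we obtain a nonzero polynomial $P$ over $\C[[x-x_0]]$ with $P(z,w,\ldots,\partial_z^Nw)=0$.

Let $K\subset\C((x-x_0))$ be the differential field generated over $\mathbb Q$ by $V$ and the coefficients of $P$. It is countable, so we can fix $\zeta\in\mathbb D$ transcendental over $K$. Let $F$ be the field generated by $K$ and $\C$. Since $P(\zeta,\cdot)\neq0$, the series $\partial_z^lw(x,\zeta)$, $0\leqslant l\leqslant N$, are algebraically dependent over $F$.

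\emph{Step 2: the Galois groups.} Normalize the fundamental matrix at $x_0$, and expand it as $T(x,\zeta+\varepsilon)=\sum_lT_l\varepsilon^l$. The entries of $T_0,\ldots,T_r$ generate a Picard-Vessiot extension of $F$. Its Galois group $\mathcal G_r$ is an algebraic subgroup of the connected group $\SL(\C[\varepsilon]/\varepsilon^{r+1})$, acting by right multiplication. The restriction maps $\mathcal G_r\to\mathcal G_{r-1}$ are onto. Write $\mathfrak g_r$ for the Lie algebra of $\mathcal G_r$.

The group $\mathcal G_N$ is a proper subgroup. Otherwise $T$ modulo $\varepsilon^{N+1}$ would be a generic point of the full group over $F$. The full group acts transitively on the projective line over $\C[\varepsilon]/\varepsilon^{N+1}$, and $w$ is the image under $T$ of a point of that line. The $N+1$ series in Step 1 would then be algebraically independent.

We claim that there are a field $K_1$, generated by $K$ and finitely many complex numbers, with $\zeta$ transcendental over $K_1$, and a nonzero $a\in K_1(\zeta)$, such that
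\begin{equation}\label{claim}
\cD a\in\{0,-2\}\quad\text{at }z=\zeta.
\end{equation}
Note that any element algebraic over $F$ is algebraic over some such $K_1(\zeta)$. We shall also use the following observation. Let $h\neq0$ be algebraic over $K_1(\zeta)$, and let $\mu$ be an element of the algebraic closure $\overline{K_1}$ with $\mu'\neq0$.
\begin{itemize}
\item[($*$)] If a Puiseux expansion of $h$ at $\zeta=\mu$ has leading exponent $e\notin\{0,1,2\}$, then that of $\cD h$ has leading exponent $e-3$.
\end{itemize}
Indeed, in $h'''$ the leading coefficient is multiplied by $-e(e-1)(e-2)\mu'^3$, and the other terms of $\cD h$ have exponents at least $e-1$.

\emph{Step 3: the claim when $\mathcal G_0=\SL(\C)$.} The kernel of $\mathfrak g_1\to\mathfrak g_0$ is an $\fsl$-submodule of $\varepsilon\,\fsl$, so it is zero or everything. In the latter case $\mathfrak g_N$ contains, for each $A\in\fsl$, elements $A+O(\varepsilon)$ and $\varepsilon A+O(\varepsilon^2)$. Since $[\fsl,\fsl]=\fsl$, brackets yield elements $\varepsilon^lA+O(\varepsilon^{l+1})$ for all $l\leqslant N$. Then $\mathcal G_N$ is the full group, contrary to Step 2.

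So the kernel of $\mathcal G_1\to\mathcal G_0$ is a finite subgroup of a vector group, and is trivial. By the conjugacy of Levi subgroups, we may multiply $T$ on the right by a constant matrix $1+\varepsilon C$, with $C\in\fsl$, so that $\mathcal G_1=\SL(\C)$. Then $A:=T_1T_0^{-1}$ is invariant, so its entries lie in $F$. It has trace zero and satisfies
\[
A'=\left[\begin{pmatrix}0&1\\V+\zeta&0\end{pmatrix},A\right]+\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\]
Eliminating the other entries gives $\cD A_{12}=-2$. Averaging $A_{12}$ over its conjugates over a suitable $K_1(\zeta)$ proves \eqref{claim}.

\emph{Step 4: the claim when $\mathcal G_0\neq\SL(\C)$.} The identity component of $\mathcal G_0$ is now solvable and fixes a line of solutions. Hence $u'+u^2=V+\zeta$ has a solution algebraic over $F$, and thus over a suitable $K_1(\zeta)$. Embed the algebraic closure of $K_1(\zeta)$ in the field of Puiseux series in $1/\zeta$ over $\overline{K_1}$. The embedding respects $\partial_x$, since derivations extend uniquely to algebraic extensions.

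Comparing coefficients shows that the Riccati equation has exactly two Puiseux solutions, $u_\pm=\pm\zeta^{1/2}+\cdots\in K_1((\zeta^{-1/2}))$. They are exchanged by $\zeta^{1/2}\mapsto-\zeta^{1/2}$. So both are algebraic, and conjugation over $K_1(\zeta)$ permutes them. Consequently $h:=1/(u_+-u_-)$ has $h^2\in K_1(\zeta)$. From
\[
h'=(u_++u_-)h,\qquad h''=2(V+\zeta+u_+u_-)h,
\]
one more differentiation gives $\cD h=0$.

Since $4h^2=\zeta^{-1}+\cdots$, we can write $4h^2=qa^2$, with $a\in K_1(\zeta)$ and $q\in K_1[\zeta]$ monic and squarefree. At a root of $q$ the leading exponent of $h$ is not an integer. By ($*$) all these roots are constants. Hence $q'=0$ and $\cD a=0$, which proves \eqref{claim}.

\emph{Step 5: conclusion.} By ($*$) and \eqref{claim}, the poles of $a$, as a rational function of $\zeta$, are constants. Its monic denominator thus has constant coefficients. Multiplying by it, we obtain \eqref{string} at $z=\zeta$ with $a,p\in K_1[\zeta]$, where $p$ has constant coefficients. As $\zeta$ is transcendental over $K_1$, we can replace it by the variable $z$. Finally, downward induction in \eqref{lenard} shows that the Laurent series $a_j$ are power series.
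\end{proof}

It remains to pass from Taylor series to functions.

\begin{theorem}\label{T:class}
Let $\sigma>0$ and $b\in C^\infty[0,\bar d]$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $d\in(0,\bar d]$, the function $\psi$, or equivalently $I|_{(0,\infty)}$, is differentially algebraic.
\item[(ii)] $V=b^2/\sigma^4+b'/\sigma^2$ satisfies a string equation on $[0,\bar d]$.
\end{itemize}
In that case $b$ is real-analytic, and each $\psi$ satisfies an algebraic differential equation of order at most three. If $b$ is real-analytic on $[0,\bar d]$ and (ii) fails, then at most countably many $d$ are solvable.
\end{theorem}
\begin{proof}
Under (ii), Proposition \ref{P:suff} gives (i) and the bound on the order. Lemma \ref{L:analytic} and $\beta'=V-\beta^2$ give the analyticity of $b$.

For the other statements, let $\mathcal V_g$ be the space of tuples $(a_0,\ldots,a_g,p_0,\ldots,p_{g+1})$ that satisfy \eqref{lenard} on $[0,\bar d]$ for all $j\geqslant1$. It is finite-dimensional: the $p_j$, together with the values of the $a_j$ at any one point, are coordinates. For $e\in\mathcal V_g$, put
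\[
\Phi_e:=a_0'''-4Va_0'-2V'a_0-p_0.
\]
A string equation holds on a subinterval if and only if $\Phi_e$ vanishes there for some $g$ and some nonzero $e\in\mathcal V_g$. Let $\mathcal N_g(x)$ be the subspace of those $e$ for which $\Phi_e$ vanishes to infinite order at $x$. Its dimension is upper semicontinuous in $x$. Proposition \ref{P:nec} says that at an accumulation point $x$ of $S_N$, some $\mathcal N_g(x)$ is nonzero.

If $b$ is analytic, then so is every $\Phi_e$. If moreover (ii) fails, then all $\mathcal N_g(x)$ are zero, and every $S_N$ is finite. This proves the last statement.

Now assume (i). Let $\Omega$ be the open set of points of $(0,\bar d)$ near which some string equation holds. On a component of $\Omega$, the function $V$ is analytic by Lemma \ref{L:analytic}, so a single string equation holds on the closure of the component. By the same lemma, $V$ and all $\Phi_e$ are analytic on that closure. Thus
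\begin{equation}\label{const}
\text{each $\mathcal N_g$ is constant on the closure of each component of $\Omega$.}
\end{equation}
It suffices to prove that $\Pi:=(0,\bar d)\setminus\Omega$ is empty. By \eqref{const}, a string equation extends across a common endpoint of two components. So $\Pi$ has no isolated points.

Suppose that $\Pi\neq\emptyset$. The closed sets $S_N$ cover $\Pi$. By Baire's theorem there are $N$ and an open interval $J\subset(0,\bar d)$ with $\emptyset\neq J\cap\Pi\subset S_N$. Every point of $J\cap\Pi$ is then an accumulation point of $S_N$, and so lies in one of the closed sets $\{\mathcal N_g\neq0\}$. By Baire's theorem again, we may shrink $J$ so that a single $g$ works. Shrink $J$ once more, around a point of $J\cap\Pi$ at which $\dim\mathcal N_g$ is minimal over $J\cap\Pi$. This dimension is now a positive constant on $J\cap\Pi$. Every component of $\Omega$ that meets $J$ has an endpoint in $J\cap\Pi$, so by \eqref{const} the dimension is constant on $J$.

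The spaces $\mathcal N_g(x)$ therefore form a smooth vector bundle over $J$. For a smooth local section $e(x)$, differentiating $\Phi^{(r)}_{e(x)}(x)=0$ gives
\[
\Phi^{(r)}_{e'(x)}(x)=-\Phi^{(r+1)}_{e(x)}(x)=0,\qquad r\geqslant0.
\]
So derivatives of sections are sections, and $\mathcal N_g(x)$ does not depend on $x\in J$. Any nonzero element of it gives a string equation on $J$. This contradicts $J\cap\Pi\neq\emptyset$.
\end{proof}

\section{Discussion on solvable drifts}\label{S6}
The simplest string equations already give a range of solvable models. In each example the interval must avoid the poles of the drift. For $g=0$ the function $a$ is affine, and \eqref{lenard} says that $V$ is affine or of the form $c_1+c_2(x-x_0)^{-2}$. This covers constant drifts, the Bessel drifts $c/(x-x_0)$, and the case in which $\beta$ is the logarithmic derivative of an Airy function.

For $g=1$, take $a=z-V/2+\ell(x)$ with $\ell$ affine. A direct computation gives
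\[
\cD a=-4\ell'z-\tfrac12(\partial_x+2\beta)\,\partial_x\big(\beta''-2\beta^3+4\ell\beta\big).
\]
Hence all buffer sizes are solvable whenever
\[
\beta''=2\beta^3+(c_1x+c_2)\beta+c_3.
\]
For $c_1\neq0$ this is the second Painlev\'e equation, up to rescaling and translation. For $c_1=0$ one obtains elliptic functions and their degenerations, among them the mean-reverting drift $b(x)=-\sigma^2c\tanh(c(x-x_0))$. So the obstacle met in \cite{HMS} is real, by Theorem \ref{T:poly}, but it is not caused by state dependence or by mean reversion as such.

Our negative results concern algebraic differential equations. They do not rule out formulas in which $z$ enters the \emph{parameters} of a special function, such as the Kummer representation in \cite{HMS}. They show that this representation cannot be reduced to differentially algebraic functions for any choice of $\alpha$, $\gamma>0$, $\sigma$ and $d$.

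For an analytic drift that fails the criterion of Theorem \ref{T:class}, we have shown that the set of solvable buffer sizes is countable, and that it is empty if the drift is a polynomial. We have not determined this set for other drifts, for instance rational ones.

{\small
\begin{thebibliography}{99}
\bibitem{BM} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi, C. Hardouin and K. Raschel. On the stationary distribution of reflected Brownian motion in a wedge: differential properties. \emph{Electron. J. Probab.} 30, 2025.
\bibitem{Cas} P. Cassidy. The classification of the semisimple differential algebraic groups and the linear semisimple differential algebraic Lie algebras. \emph{J. Algebra} 121:169--238, 1989.
\bibitem{CS} P. Cassidy and M. Singer. Galois theory of parameterized differential equations and linear differential algebraic groups. \emph{IRMA Lect. Math. Theor. Phys.} 9:113--155, 2007.
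\bibitem{DG} J. Duistermaat and F. Gr\"unbaum. Differential equations in the spectral parameter. \emph{Comm. Math. Phys.} 103:177--240, 1986.
\bibitem{Erd} A. Erd\'elyi, W. Magnus, F. Oberhettinger and F. Tricomi. \emph{Higher Transcendental Functions}, Vol.\ II. McGraw-Hill, 1953.
\bibitem{FN} H. Flaschka and A. Newell. Monodromy- and spectrum-preserving deformations I. \emph{Comm. Math. Phys.} 76:65--116, 1980.
\bibitem{FKZ} M. Forde, R. Kumar and H. Zhang. Large deviations for the boundary local time of doubly reflected Brownian motion. arXiv:1409.1972, 2014.
\bibitem{Fra} S. Franceschi. How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey. arXiv:2606.06187, 2026.
\bibitem{GW} P. Glynn and R. Wang. Central limit theorems and large deviations for additive functionals of reflecting diffusion processes. arXiv:1307.1574, 2013.
\bibitem{Hol} O. H\"older. Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen. \emph{Math. Ann.} 28:1--13, 1887.
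\bibitem{HS} P.-F. Hsieh and Y. Sibuya. \emph{Basic Theory of Ordinary Differential Equations}. Springer, 1999.
\bibitem{HMS} G. Huang, M. Mandjes and P. Spreij. Limit theorems for reflected Ornstein-Uhlenbeck processes. arXiv:1304.0332, 2013.
\bibitem{Moo} G. Moore. Geometry of the string equations. \emph{Comm. Math. Phys.} 133:261--304, 1990.
\bibitem{Ost} A. Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8:241--298, 1920.
\bibitem{vdPS} M. van der Put and M. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem{Rub} L. Rubel. A survey of transcendentally transcendental functions. \emph{Amer. Math. Monthly} 96:777--788, 1989.
\bibitem{Shin} K. C. Shin. Schr\"odinger type eigenvalue problems with polynomial potentials: asymptotics of eigenvalues. arXiv:math/0411143, 2004.
\bibitem{Sib} Y. Sibuya. \emph{Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient}. North-Holland, 1975.
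\bibitem{WG} A. Ward and P. Glynn. A diffusion approximation for a Markovian queue with reneging. \emph{Queueing Syst.} 43:103--128, 2003.
\bibitem{ZG} X. Zhang and P. Glynn. On the dynamics of a finite buffer queue conditioned on the amount of loss. \emph{Queueing Syst.} 67:91--110, 2011.
\end{thebibliography}
}
\end{document}
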